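# A Short Proof of the Limit Theorem for Bias-Reduced Moment Estimators of a Population Spectral Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Qin and Li showed that their bias-reduced estimators of the moments of a Population Spectral Distribution (PSD) are strongly consistent and, when the underlying entries have fourth moment 3, asymptotically normal with mean zero and an explicit covariance matrix. Their proof rests on the Bai–Silverstein central limit theorem. We give a direct proof under the same assumptions: real data generated linearly from i.i.d. standardized entries with finite fourth moment, dimension proportional to the sample size, and bounded population covariance matrices with convergent PSDs. For normal data, one integration by parts in formal power series gives the centering, the bias, the covariance and the normality. The general case follows by replacing one observation at a time.

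**Keywords** Asymptotic normality • Covariance matrix • Formal power series • Lindeberg replacement • Moment estimator • Population spectral distribution

## 1 Introduction

When the dimension $p$ is comparable to the sample size $n$, the spectral moments of a sample covariance matrix do not estimate those of the population consistently. Bai et al. [3] obtain consistent estimators by inverting the polynomial relations between the two sets of limiting moments. Qin and Li [14] remove the remaining asymptotic bias of order $1/p$ and give the limiting covariance explicitly. Their main result, Theorem 1 below, is derived from Silverstein's limit theorem [16] and the central limit theorem (CLT) of Bai and Silverstein [2], followed by an evaluation of contour integrals.

Most of the work in that derivation lies inside [2]. It includes a martingale CLT, approximations for products of two resolvents, tightness on a contour, and a separate analysis of the mean. Najim and Yao [13] extend this approach. Lytova and Pastur [10] treat identity covariance by Gaussian integration by parts and interpolation. Bai et al. [4] and Hazarika and Paul [8] also reduce more general models to normal data, and then return to martingales and contours. For polynomial statistics there are proofs by enumeration of graphs or pairings, under normality or stronger moment and structural conditions, see [1, 12, 15].

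In this paper we prove Theorem 1, under its original assumptions, without any of these limit theorems. Two observations make the proof short.

First, for normal data we take the companion Stieltjes transform as a *formal variable* and expand the resolvent in it. No equation has to be solved, and every series that we invert has a nonzero deterministic leading coefficient. One identity then produces the bias and the covariance in exactly the form stated in [14].

Second, adding an observation changes the traces of powers only through finitely many quadratic forms in that observation. When the fourth moment is 3, these forms have the same means and covariances as for normal data. A second-order Taylor expansion therefore suffices to replace a whole observation, whatever the third moment and the population eigenvectors may be.

Several ingredients are borrowed. The substitution $z=P(s)/s$ is the one used in [14] to evaluate the contour integrals. Deriving a differential equation for a transform of the statistic by integration by parts follows [9, 10], and bounding moments by a Stein identity follows [5]. Lindeberg's replacement of whole observations is used for limiting spectral distributions by Yaskov [18], and the use of interlacing with bounded differences appears in [7]. Our contribution is to combine these into a short argument at the scale of the fluctuations. The results we quote are two bounds on the norm of a random matrix and two classical inequalities, stated at the start of Sect. 5.

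Section 2 defines the estimators and states the theorem. Section 3 states the two results to which we reduce it. Section 4 contains remarks, and all proofs are given in Sect. 5.

## 2 Spectral Moments and the Bias-Reduced Estimators

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be observations with covariance matrix $\Sigma_p$, and let $S_n=n^{-1}\sum_j\mathbf x_j\mathbf x_j'$. The PSD $H_p$ is the empirical distribution of the eigenvalues $t_1,\dots,t_p$ of $\Sigma_p$. The assumptions are those of [14].

**Assumption (a)** $p=p(n)$ and $c_n:=p/n\to c\in(0,\infty)$ as $n\to\infty$.

**Assumption (b)** $\mathbf x_j=\Sigma_p^{1/2}w_{\cdot j}$, where $w_{\cdot j}$ is the $j$th column of $W_n=(w_{ij})_{i\le p,\,j\le n}$. Here $(w_{ij})_{i,j\ge1}$ is an infinite array of i.i.d. real variables with $Ew_{11}=0$, $Ew_{11}^2=1$ and $Ew_{11}^4<\infty$.

**Assumption (c)** The spectral norms $\|\Sigma_p\|$ are bounded, and $H_p$ converges weakly to a distribution $H$.

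Fix $k\ge1$ and put
$$\gamma_r=\int t^r\,dH_p(t),\qquad \tilde\gamma_r=\int t^r\,dH(t),\qquad \hat\beta_r=\frac1p\operatorname{tr}S_n^r .$$
A symbol such as $\gamma$ or $\hat\beta$, without an index, denotes the vector of the first $k$ terms. We write $[s^r]F$ for the coefficient of $s^r$ in a series $F$. Define $\tilde\beta_r$ by
$$c\tilde\beta_r=\sum\frac{r!\,(c\tilde\gamma_1)^{i_1}\cdots(c\tilde\gamma_r)^{i_r}}{i_1!\cdots i_r!\,(r+1-i_1-\cdots-i_r)!}=\frac1{r+1}[x^r]\Big(1+c\sum_{l\ge1}\tilde\gamma_lx^l\Big)^{r+1},\tag{1}$$
where the first sum is over nonnegative integers with $i_1+2i_2+\cdots+ri_r=r$. The first expression is the recursion in [14], and the second equals it by the multinomial theorem. This triangular system can be solved as $\tilde\gamma=g_c(\tilde\beta)$, where $g_c$ is polynomial in $c$ and $\tilde\beta$. Define $\beta$ by (1) with $(c_n,\gamma_l)$ in place of $(c,\tilde\gamma_l)$, so that $\gamma=g_{c_n}(\beta)$.

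The three power series of [14] are the expansions at $s=0$ of
$$P(s)=-1+c\int\frac{ts\,dH(t)}{1+ts},\qquad Q(s)=c\int\frac{t^2\,dH(t)}{(1+ts)^3},\qquad R(s)=1-c\int\frac{t^2s^2\,dH(t)}{(1+ts)^2}.$$
With $\alpha_{j,l}=[s^l]P^j$, set
$$\mu_r=[s^{r-2}]\frac{P^rQ}{R},\qquad b_{rj}=2\sum_{l=0}^{r-1}(r-l)\,\alpha_{r,l}\,\alpha_{j,r+j-l},\qquad B=(b_{rj})_{r,j\le k}.\tag{2}$$
The vector $\mu$ is a polynomial function $\mu(c,\tilde\beta)$. The bias-reduced estimator is
$$\hat\gamma=g_{c_n}(\hat\beta^*),\qquad \hat\beta^*=\hat\beta-\hat\mu/p,\qquad \hat\mu=\mu(c_n,\hat\beta).\tag{3}$$
One may also update $\hat\mu$ to $\mu(c_n,\hat\beta^*)$ any fixed number of times. The theorem and our proof cover these versions too.

**Theorem 1** (Qin and Li [14]) *Under Assumptions* (a)–(c), *the following hold for every $k\ge1$.*

(i) $\hat\gamma_k-\gamma_k\to0$ *almost surely.*

(ii) *If also $Ew_{11}^4=3$, then*
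$$p(\hat\gamma_1-\gamma_1,\dots,\hat\gamma_k-\gamma_k)'\xrightarrow{D}N_k(0,ABA'),$$
*where $A$ is the Jacobian matrix of $g_c$ at $\tilde\beta$.*

## 3 Normal Data and a Comparison

Consider the vector $Y=p(\hat\beta-\beta)$, with entries $Y_r=\operatorname{tr}S_n^r-p\beta_r$. Theorem 1 follows from two statements about $Y$.

**Theorem 2** *Under Assumptions* (a)–(c), *if $w_{11}$ is standard normal, then $Y\xrightarrow{D}N_k(\mu,B)$.*

Let $\tilde S_n$ and $\tilde Y$ be the versions of $S_n$ and $Y$ built from an independent standard normal array and the same $\Sigma_p$. Put $\kappa=Ew_{11}^4-3$.

**Theorem 3** *Under Assumptions* (a)–(c), *for every bounded sequence $\theta_n\in\mathbb R^k$ there is a constant $C$ such that*
$$\big|Ee^{\mathrm i\theta_n'Y}-Ee^{\mathrm i\theta_n'\tilde Y}\big|\le C|\kappa|\,|\theta_n|+o(1).$$

The right side tends to zero if $\kappa=0$, which gives asymptotic normality. It also tends to zero if $\theta_n=\theta/p$, which gives consistency for any $\kappa$.

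## 4 Conclusions and Remarks

The proof below uses no martingales, no complex analysis and no enumeration of graphs. The data matrix is never truncated. The existence of a limiting spectral distribution is not needed either, since relation (1) appears as a formal residue.

The fourth moment condition in Theorem 1(ii) enters only through the covariance formula (15). The term containing $\kappa$ there involves diagonal entries of matrices, which accounts for the dependence on population eigenvectors found in [13] when $\kappa\ne0$.

Our argument concerns polynomial statistics, which are all that Theorem 1 requires. We do not claim a new proof of the results of [2, 13] for analytic or smooth test functions.

## 5 Proofs

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean or Frobenius norm. Constants $C$ do not depend on $n$. We use four standard facts.

* **(F1)** [20] Under (a) and (b), $\|W_n\|^2/n\to(1+\sqrt c)^2$ almost surely. Only the finiteness of this limit matters here.
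* **(F2)** [6, Theorem II.13] For standard normal entries and $x>0$, $\Pr(\|W_n\|>\sqrt n+\sqrt p+x)\le e^{-x^2/2}$.
* **(F3)** [17] If $u$ has independent centered coordinates bounded by $K$, and $\Lambda$ is a real matrix, then $E|u'\Lambda u-Eu'\Lambda u|^3\le CK^6|\Lambda|^3$ with an absolute constant $C$.
* **(F4)** [11] If a function $f$ of $n$ independent arguments changes by at most $d$ when one argument is changed, then $\Pr(|f-Ef|>\varepsilon)\le2\exp(-2\varepsilon^2/(nd^2))$.

Fix $L>(1+\sqrt c)^2\sup_p\|\Sigma_p\|$. By (F1) and (F2),
$$\|S_n\|\le L\ \text{ for all large }n\text{ almost surely},\qquad \Pr(\|\tilde S_n\|>L)=o(1/n).\tag{4}$$
By (a) and (c), $\gamma_l\to\tilde\gamma_l$ for every $l$, and $\beta\to\tilde\beta$.

### 5.1 Proof of Theorem 1

Theorem 2 shows that $\tilde Y/p\to0$ in probability. Theorem 3 with $\theta_n=\theta/p$ then gives $Ee^{\mathrm i\theta'Y/p}\to1$ for every $\theta$. Hence $\hat\beta\to\tilde\beta$ in probability.

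Let $f(x)=\min(x,L)^r$ and $\check\beta_r=p^{-1}\operatorname{tr}f(S_n)$. By (4), almost surely $\check\beta_r=\hat\beta_r$ for all large $n$. Since $\check\beta_r$ is bounded, $E\check\beta_r\to\tilde\beta_r$. By eigenvalue interlacing, removing one term $\mathbf x_j\mathbf x_j'/n$ from $S_n$ lowers $\operatorname{tr}f(S_n)$ by an amount in $[0,L^r]$. Thus (F4) applies with $d=L^r/p$, and the Borel–Cantelli lemma gives $\hat\beta\to\tilde\beta$ almost surely.

By continuity, $\hat\mu\to\mu$ and $\hat\beta^*\to\tilde\beta$ almost surely, and this remains true after each update of $\hat\mu$. Therefore
$$\hat\gamma-\gamma=g_{c_n}(\hat\beta^*)-g_{c_n}(\beta)=A_n(\hat\beta^*-\beta),$$
where $A_n$ is the average of the Jacobian of $g_{c_n}$ over the segment from $\beta$ to $\hat\beta^*$, and $A_n\to A$ almost surely. This proves (i).

If $\kappa=0$, Theorems 2 and 3 give $Y\xrightarrow{D}N_k(\mu,B)$. Since $p(\hat\gamma-\gamma)=A_n(Y-\hat\mu)$, Slutsky's lemma proves (ii). ∎

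### 5.2 Proof of Theorem 2

The matrices $S_n$ and $W_n'\Sigma_pW_n/n$ have the same nonzero eigenvalues. By orthogonal invariance, we may therefore compute $Y$ from the $n\times n$ matrix
$$\underline S=X'TX=\sum_{i=1}^pt_i\xi_i\xi_i',\qquad T=\operatorname{diag}(t_1,\dots,t_p),$$
where $X$ is $p\times n$ with i.i.d. $N(0,1/n)$ entries and rows $\xi_i'$.

**Step 1: Formal series.** All series are formal Laurent series in $s$. A dot denotes differentiation and $\operatorname{Res}=[s^{-1}]$. Let $P_n,Q_n,R_n$ be $P,Q,R$ with $(c_n,H_p)$ in place of $(c,H)$, and put
$$h_i=\frac{t_i}{1+t_is},\qquad z=\frac{P_n}{s}=-\frac1s+\frac1n\sum_ih_i,\qquad\text{so that}\qquad \dot z=\frac{R_n}{s^2}.$$
As $1/z$ is a power series without constant term, we can define
$$G=(\underline S-z)^{-1}=-\sum_{l\ge0}z^{-l-1}\underline S^{\,l},\qquad m=\frac1n\operatorname{tr}G,\qquad a_i=\xi_i'G\xi_i,\qquad d_i=\xi_i'G^2\xi_i .$$
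Their coefficients are polynomials in the entries of $X$.

A derivative has residue zero, so $\operatorname{Res}z^l\dot z=0$ for $l\ne-1$. Also $\operatorname{Res}\dot z/z=-1$. It follows that
$$\operatorname{Res}(z^r\dot z\,G)=\underline S^{\,r},\qquad r\ge0.\tag{5}$$
For $r\ge1$, the second form of (1), with $x=-s$, gives
$$\operatorname{Res}(z^r\dot z\,s)=-\frac{\operatorname{Res}z^{r+1}}{r+1}=-\frac{[s^r]P_n^{r+1}}{r+1}=c_n\beta_r .$$
Consequently
$$Y_r=\operatorname{Res}\big(z^r\dot z\;n(m-s)\big).\tag{6}$$

In this subsection, $F=O(\varepsilon_n)$ means that $(E|F|^\nu)^{1/\nu}\le C_\nu\varepsilon_n$ for every $\nu\ge1$, uniformly in the row index $i$. For a series, it means this for each coefficient separately. Such bounds multiply, by Hölder's inequality. A power series that is $O(1)$ and has constant term 1 has an inverse that is $O(1)$. By (F2), $\|X\|=O(1)$, and so $m$, $a_i$ and $d_i$ are $O(1)$.

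**Step 2: Integration by parts.** Let $\nabla_i$ be the gradient in $\xi_i$. The derivative of $G$ in the $l$th coordinate of $\xi_i$ is $-t_iG(e_l\xi_i'+\xi_ie_l')G$. Hence the divergence of $G\xi_i$ in $\xi_i$ is $nm-nt_ima_i-t_id_i$. Gaussian integration by parts gives
$$E[\delta_i\Phi]=\frac1nE\big[(G\xi_i)'\nabla_i\Phi\big],\qquad\text{where}\quad\delta_i:=a_i(1+t_im)-m+\frac{t_id_i}{n},\tag{7}$$
for every smooth $\Phi(X)$ that grows at most polynomially, together with its gradient.

We claim that, uniformly over deterministic $\omega\in\mathbb R^p$,
$$\sum_i\omega_i\delta_i=O(|\omega|/\sqrt n).\tag{8}$$
Put $D=\operatorname{diag}(\omega)$. Let $\Delta$ be a coefficient of the left side of (8), and let $V$ be the same coefficient of the matrix $DXG$. Then $|V|=O(|\omega|)$.

The variable $\Delta$ is a linear combination, with bounded coefficients, of terms $F_1F_2$. Here $F_1$ is one of $\operatorname{tr}D$, $\operatorname{tr}(DX\underline S^{\,l}X')$ and $\operatorname{tr}(DTX\underline S^{\,l}X')$, and $F_2=n^{-1}\operatorname{tr}\underline S^{\,j}$ with $j\ge0$. The product rule and the inequality $|UU_1|\le|U|\,\|U_1\|$ give
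$$F_1=O(\sqrt n\,|\omega|),\qquad|\nabla F_1|=O(|\omega|),\qquad F_2=O(1),\qquad|\nabla F_2|=O(n^{-1/2}).$$
Thus $|\nabla\Delta|=O(|\omega|)$. For an integer $\nu\ge1$, identity (7) with $\Phi=\Delta^{2\nu-1}$ and Hölder's inequality yield
$$E\Delta^{2\nu}=\frac{2\nu-1}{n}E\big[\Delta^{2\nu-2}\operatorname{tr}(V'\nabla\Delta)\big]\le\frac{C|\omega|^2}{n}\big(E\Delta^{2\nu}\big)^{1-1/\nu}.$$
This proves (8). Taking $\omega=e_i$, and then $\omega=(t_i^{l+1})_{i\le p}$ for $l\ge0$, we obtain
$$\delta_i=O(n^{-1/2}),\qquad M:=\sum_ih_i\delta_i=O(1).$$

**Step 3: The bias.** The definition of $\delta_i$ can be rearranged as
$$(1+t_is)a_i-s=\delta_i+(m-s)(1-t_ia_i)-t_id_i/n.\tag{9}$$
Multiply by $h_i$ and sum over $i$. Since $\sum_it_ia_i=\operatorname{tr}G\underline S=n(1+zm)$ and $s\sum_ih_i=n(1+zs)$, the left side becomes $nz(m-s)$. Collecting the terms in $m-s$ gives the exact identity
$$n(m-s)\hat R=s(N-M),\qquad \hat R:=1-\frac sn\sum_it_ih_ia_i,\qquad N:=\frac1n\sum_it_ih_id_i.\tag{10}$$
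The series $\hat R$, $N$ and $M$ are $O(1)$, and $\hat R$ has constant term 1. Hence $m-s=O(1/n)$. Inserting this in (9), we get
$$a_i=\frac{s}{1+t_is}+O(n^{-1/2}).\tag{11}$$
Since $\dot G=\dot zG^2$, we have $d_i=s^2\dot a_i/R_n$. So (11) implies
$$\hat R=R_n+O(n^{-1/2}),\qquad N=s^2Q_n/R_n+O(n^{-1/2}).$$
Now (10) gives $\dot z\,n(m-s)=(N-M)/s+O(n^{-1/2})$, and (6) becomes
$$Y_r=[s^{r-2}]\frac{P_n^rQ_n}{R_n}-[s^0](z^rM)+O(n^{-1/2}).\tag{12}$$
The first term on the right converges to $\mu_r$.

**Step 4: The covariance.** Take $\Phi=e^{\mathrm i\theta'Y}$ in (7). Since $\nabla_iY_j=2jt_i\underline S^{\,j-1}\xi_i$,
$$E[M\Phi]=\mathrm i\sum_{j=1}^k\theta_jE[\tau_j\Phi],\qquad \tau_j:=\frac{2j}{n}\sum_it_ih_i\,\xi_i'G\underline S^{\,j-1}\xi_i.\tag{13}$$
To evaluate $\tau_j$, we use series in $s$ whose coefficients are Laurent series in a second variable $v$. In this ring,
$$\frac1{z(v)-z(s)}=-\sum_{l\ge0}\frac{z(v)^l}{z(s)^{l+1}},\qquad \frac v{v-s}=\sum_{l\ge0}\frac{s^l}{v^l}.$$
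By (5),
$$G(s)\underline S^{\,j-1}=\operatorname{Res}_v\frac{z(v)^{j-1}\dot z(v)\,G(v)}{z(v)-z(s)}.$$
Each coefficient in $s$ involves only finitely many coefficients of $G(v)$. We may therefore apply (11) to $\xi_i'G(v)\xi_i$, which gives
$$\tau_j=2\operatorname{Res}_v\left[j\,z(v)^{j-1}\dot z(v)\cdot\frac{\frac vn\sum_ih_i(s)h_i(v)}{z(v)-z(s)}\right]+O(n^{-1/2}).$$
The definition of $z$ gives $z(v)-z(s)=(v-s)\big(\frac1{sv}-\frac1n\sum_ih_i(s)h_i(v)\big)$. Hence the fraction inside the brackets equals
$$\frac1{s\,(z(v)-z(s))}-\frac v{v-s}.$$
The first term contributes nothing, because $\operatorname{Res}z^l\dot z=0$ for $l\ge0$. For the second, $\operatorname{Res}_v(v^{-l}jz^{j-1}\dot z)=l\,[v^l]z^j$. Thus
$$\tau_j=-2\sum_{l\ge1}l\,\big([v^l]z(v)^j\big)\,s^l+O(n^{-1/2}).$$
Finally, $[s^l]z^j=[s^{j+l}]P_n^j\to\alpha_{j,j+l}$. So, in $L^1$,
$$-[s^0](z^r\tau_j)\longrightarrow2\sum_{l=1}^{r}l\,\alpha_{r,r-l}\,\alpha_{j,j+l}=b_{rj}.\tag{14}$$
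The same coefficient formula gives $b_{rj}-b_{jr}=\lim2j\operatorname{Res}(z^{r+j-1}\dot z)=0$, so $B$ is symmetric.

**Step 5: Normality.** Let $\chi_n(\theta)=Ee^{\mathrm i\theta'Y}$. By (12)–(14),
$$\nabla\chi_n(\theta)=\mathrm iE[Ye^{\mathrm i\theta'Y}]=(\mathrm i\mu-B\theta)\chi_n(\theta)+o(1),$$
uniformly for bounded $\theta$. The gradient of $\chi_n(\theta)\exp(-\mathrm i\theta'\mu+\theta'B\theta/2)$ therefore tends to zero locally uniformly, and this function equals 1 at the origin. Hence $\chi_n(\theta)\to\exp(\mathrm i\theta'\mu-\theta'B\theta/2)$, and Lévy's continuity theorem completes the proof. ∎

### 5.3 Proof of Theorem 3

Write $\theta=\theta_n$ and $F(U)=\exp(\mathrm i\sum_{r\le k}\theta_r\operatorname{tr}U^r)$. The vectors $Y$ and $\tilde Y$ have the same centering, so it suffices to compare $EF(S_n)$ with $EF(\tilde S_n)$. Let $y_j=\mathbf x_j/\sqrt n$, and let $\tilde y_j$ be the corresponding normal vectors.

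**Step 1: Replacing one observation.** We show that, uniformly over deterministic nonnegative definite $U$ with $\|U\|\le2L$,
$$|EF(U+y_1y_1')-EF(U+\tilde y_1\tilde y_1')|\le\frac{C|\kappa||\theta|+o(1)}{n}.\tag{$*$}$$
Put $w=w_{\cdot1}$ and, for $0\le r<k$,
$$q_r=y_1'U^ry_1=\frac1nw'\Lambda_rw,\qquad\Lambda_r=\Sigma_p^{1/2}U^r\Sigma_p^{1/2}.$$
Then $\|\Lambda_r\|\le C$ and $|\Lambda_r|^2\le Cn$. In the expansion of $\operatorname{tr}(U+y_1y_1')^r$ with $r\le k$, every term other than $\operatorname{tr}U^r$ is a product of coordinates of $q=(q_0,\dots,q_{k-1})'$. Hence
$$F(U+y_1y_1')=F(U)\psi(q),\qquad\psi(q)=e^{\mathrm i\theta'\pi(q)},$$
where the real polynomial map $\pi$ depends only on $k$. Direct expansion gives
$$Eq_r=\frac1n\operatorname{tr}\Lambda_r,\qquad\operatorname{Cov}(q_r,q_l)=\frac1{n^2}\Big(2\operatorname{tr}\Lambda_r\Lambda_l+\kappa\sum_i(\Lambda_r)_{ii}(\Lambda_l)_{ii}\Big).\tag{15}$$
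So $Eq$ is bounded and is the same for $y_1$ and $\tilde y_1$, while the two covariance matrices differ by at most $C|\kappa|/n$.

Expand $\psi$ to second order at $Eq$. Its Hessian there is bounded by $C|\theta|$, so the expectations of the two Taylor polynomials differ by at most $C|\kappa||\theta|/n$. The remainder is at most $C\rho(q-Eq)$, where $\rho(x)=\min(|x|^2,|x|^3)$. Indeed, for $|q-Eq|\le1$ this is Taylor's theorem, and otherwise it follows from $|\psi|=1$. It remains to prove that
$$nE\rho(q-Eq)\to0\quad\text{uniformly in }U.\tag{16}$$
The following argument applies to both $y_1$ and $\tilde y_1$.

Let $u_i$ be $w_i\mathbf 1\{|w_i|\le K\}$ minus its mean, and put $\zeta_{il}=w_iw_l-u_iu_l$. Then $q-Eq=x^{(1)}+x^{(2)}$, where
$$x^{(1)}_r=\frac1n(u'\Lambda_ru-Eu'\Lambda_ru),\qquad x^{(2)}_r=\frac1n\sum_{i,l}(\Lambda_r)_{il}(\zeta_{il}-E\zeta_{il}).$$
By (F3), $E|x^{(1)}|^3\le CK^6n^{-3/2}$. The variables $\zeta_{il}$ belonging to distinct unordered pairs $\{i,l\}$ are uncorrelated. Their variances are at most some $\varepsilon_K$ that tends to zero as $K\to\infty$, because $u_i\to w_i$ in $L^4$. Thus $E|x^{(2)}|^2\le C\varepsilon_K/n$.

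According to which of $|x^{(1)}|$ and $|x^{(2)}|$ is larger, we have $\rho(x^{(1)}+x^{(2)})\le8|x^{(1)}|^3+4|x^{(2)}|^2$. Therefore
$$nE\rho(q-Eq)\le CK^6n^{-1/2}+C\varepsilon_K .$$
Letting $n\to\infty$ and then $K\to\infty$ proves (16), and hence $(*)$.

**Step 2: Replacing all observations.** Let $S^{(j)}=\sum_{i\le j}y_iy_i'$, whose norm is nondecreasing in $j$. We replace normal vectors by observations only while this norm is at most $L$. That is, we set
$$\eta_j=\begin{cases}y_j,&\|S^{(j-1)}\|\le L,\\ \tilde y_j,&\text{otherwise},\end{cases}\qquad Z_j=\sum_{i\le j}\eta_i\eta_i'+\sum_{i>j}\tilde y_i\tilde y_i'.$$
Then $Z_0=\tilde S_n$, and $Z_n=S_n$ whenever $\|S_n\|\le L$.

If $\|S^{(j-1)}\|>L$, then $Z_j=Z_{j-1}$. Otherwise
$$Z_j=U_j+y_jy_j',\qquad Z_{j-1}=U_j+\tilde y_j\tilde y_j',\qquad U_j:=S^{(j-1)}+\sum_{i>j}\tilde y_i\tilde y_i',$$
and $\|U_j\|\le L+\|\tilde S_n\|$. The pair $(S^{(j-1)},U_j)$ is independent of $(y_j,\tilde y_j)$. Conditioning on it, and applying $(*)$ when $\|U_j\|\le2L$, we obtain
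$$|EF(Z_j)-EF(Z_{j-1})|\le\frac{C|\kappa||\theta|+o(1)}n+2\Pr(\|\tilde S_n\|>L),$$
uniformly in $j$. Summing over $j$ gives
$$|EF(S_n)-EF(\tilde S_n)|\le C|\kappa||\theta|+o(1)+2n\Pr(\|\tilde S_n\|>L)+2\Pr(\|S_n\|>L).$$
The last two terms tend to zero by (4). ∎
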